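# Low-Rank Approximation of Gaussian-Perturbed Hermitian Matrices with $1/\epsilon^{1/5}$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi, Clarkson and Woodruff showed that $\tilde O(k/\epsilon^{1/3})$ matrix-vector products give a $(1+\epsilon)$-optimal rank-$k$ approximation in any fixed Schatten norm. This is now known to be tight in the worst case. We determine how far the bound improves when the input is noisy.

The input is $A=M+\rho G/\sqrt n$, where $M$ is an arbitrary $n\times n$ real symmetric or complex Hermitian matrix of norm at most one, $G$ is a Gaussian matrix of the same type, and $0<\rho\le 1/100$. For every fixed $1\le p<\infty$, we show that
$$\tilde O\Big(k\cdot\min\big\{\epsilon^{-1/3},\ \epsilon^{-1/5}\rho^{-3(p+2)/20}\big\}\Big)$$
products suffice for Schatten-$p$ low-rank approximation of $A$. Here $\tilde O$ hides powers of $\log(n/\epsilon\rho)$.

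We prove two lower bounds against all adaptive algorithms, for small $\epsilon$ and a suitable dimension polynomial in $k/\epsilon$. Over either field, $\Omega(k/\epsilon^{1/5})$ products are necessary. So at every fixed noise level the exponent is $1/5$ instead of $1/3$. Over the complex numbers, the displayed bound is optimal up to logarithmic factors in $k$, $\epsilon$ and $\rho$ simultaneously.

## 1 Introduction

Krylov methods are slow when the leading singular values of a matrix lie close together and many further singular values lie just below them. Hard instances for low-rank approximation are built to have such a spectrum. Noise works against this construction, because the eigenvalues of a randomly perturbed matrix repel one another. In this paper we measure what that repulsion is worth in matrix-vector products.

**The Worst Case.** An algorithm in the matrix-vector model sees a Hermitian matrix $A$ only through products $Av$, for adaptively chosen vectors $v$. In Schatten-$p$ low-rank approximation (LRA) it must return a matrix $Z$ with $k$ orthonormal columns such that
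$$\|A(I-ZZ^*)\|_{\mathcal S_p}\le(1+\epsilon)\,\|A-A_k\|_{\mathcal S_p},\tag{1.1}$$
where $A_k$ is the truncated singular value decomposition.

Musco and Musco [MM15] obtained $\tilde O(k/\epsilon^{1/2})$ products for the Frobenius and spectral norms. Bakshi, Clarkson and Woodruff [BCW22] reduced this to $\tilde O(k/\epsilon^{1/3})$ for every fixed finite $p$, and proved an $\Omega(1/\epsilon^{1/3})$ lower bound. Zhang et al. [ZWZ+26] raised the lower bound to $\Omega(k/\epsilon^{1/3})$. Any polynomial improvement must therefore use some property of the input.

**Why Add Noise?** Both lower bounds use a matrix $I-cW$ with $W$ Wishart. In dimension $n$ and for constant $k$, its leading eigenvalues are only about $n^{-2}$ apart. Matrices that come from measurements often carry independent errors in their entries. In private data analysis, symmetric Gaussian noise is added on purpose before a low-rank approximation is computed [DTTZ14]. Such inputs need not exhibit the worst-case behavior.

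**The Smoothed Model.** We use the standard model of smoothed analysis [SST06], in its Hermitian form. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. An adversary picks a Hermitian $M\in\mathbb F^{n\times n}$ with $\|M\|\le1$. The input is
$$A=M+\frac{\rho}{\sqrt n}\,G,\qquad 0<\rho\le \frac1{100},$$
where $G$ is drawn from the Gaussian orthogonal or unitary ensemble (Definition 4.1). The perturbation has operator norm about $2\rho$.

Fix $p\in[1,\infty)$. Let $Q_{\mathbb F}(n,k,\epsilon,\rho)$ be the least number of products with $A$ that achieves (1.1) with probability $2/3$ for every $M$. The probability is over $G$ and the algorithm's coins. The matrix being approximated is $A$, not $M$.

**Our Central Question.**

> *How far below $k/\epsilon^{1/3}$ does the cost of low-rank approximation fall at noise level $\rho$?*

### 1.1 Our Results

Throughout, $p$ is fixed and constants may depend on it. Put
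$$\Phi(\epsilon,\rho)=\min\big\{\epsilon^{-1/3},\ \epsilon^{-1/5}\rho^{-3(p+2)/20}\big\}.$$

| Input | Upper bound | Lower bound |
|---|---|---|
| Worst case | $\tilde O(k/\epsilon^{1/3})$ [BCW22] | $\Omega(k/\epsilon^{1/3})$ [ZWZ+26] |
| Smoothed, fixed $\rho$, over $\mathbb R$ or $\mathbb C$ | $\tilde O(k/\epsilon^{1/5})$ | $\Omega(k/\epsilon^{1/5})$ |
| Smoothed, any $\rho\le1/100$, over $\mathbb R$ | $\tilde O(k\,\Phi)$ | $\Omega(k/\epsilon^{1/5})$ |
| Smoothed, any $\rho\le 1/100$, over $\mathbb C$ | $\tilde O(k\,\Phi)$ | $\tilde\Omega(k\,\Phi)$ |

*Table 1: Matrix-vector complexity of Schatten-$p$ LRA of Hermitian matrices. The last three rows are new. The lower bounds hold for small $\epsilon$, in a suitable dimension.*

**Theorem 1.1 (Query Upper Bound, informal Theorem 5.1).** *Over either field, block Krylov iteration shows that*
$$Q_{\mathbb F}(n,k,\epsilon,\rho)=\tilde O\Big(\min\big\{k\,\Phi(\epsilon,\rho),\ k^{2/3}n^{1/3}/\sqrt\rho\,\big\}\Big).$$

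**Theorem 1.2 (Lower Bound in $k$ and $\epsilon$, informal Theorem 6.2).** *Over either field, if $\epsilon$ is sufficiently small, there is $n=\Theta(k/\epsilon^{3/5})$ such that $Q_{\mathbb F}(n,k,\epsilon,\rho)=\Omega(k/\epsilon^{1/5})$ for every $\rho\le1/100$.*

**Theorem 1.3 (Lower Bound at Every Noise Level, informal Theorem 6.3).** *If $\epsilon$ is sufficiently small and $\rho\le1/100$, there is $n\le\mathrm{poly}(k/\epsilon)$ such that*
$$Q_{\mathbb C}(n,k,\epsilon,\rho)=\Omega\big(k\,\Phi(\epsilon,\rho)/\log^2(k/\epsilon)\big).$$

**Remark 1.4 (The Noise Threshold).** For the Frobenius norm, $\Phi=\min\{\epsilon^{-1/3},\epsilon^{-1/5}\rho^{-3/5}\}$. Over $\mathbb C$, and up to logarithms, the bound of [BCW22] therefore remains optimal for $\rho\le\epsilon^{2/9}$ and can be improved beyond that point.

**Remark 1.5 (High Accuracy).** The second bound in Theorem 1.1 depends only logarithmically on $\epsilon$. For fixed $\rho$ and $n\ge Ck$, Theorem 6.2 matches it once $\epsilon\le c(k/n)^{5/3}$. In particular, highly accurate rank-one approximation costs $\tilde\Theta(n^{1/3})$ products on smoothed inputs. The instance of [BCW22] requires $\Omega(n)$.

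### 1.2 Open Questions

Our proof that the exponent of $\rho$ is optimal uses the characters of the unitary group, and it does not cover real noise. We expect the same exponent over $\mathbb R$. We also do not treat rectangular inputs, non-Gaussian noise, or values of $p$ that grow with $1/\epsilon$.

## 2 Technical Overview

In this section we take $k=1$ and $p=2$, assume that $\sigma_2(A)$ is of order one, and ignore logarithms.

### 2.1 Algorithms for Smoothed Inputs

Let $T=\|A-A_1\|_F^2$. As observed in [BCW22], an additive error of $\epsilon T$ in the top eigenvalue is acceptable, and it costs $(\epsilon T)^{-1/2}$ products. Alternatively, a block of $O(T)$ vectors captures all the large singular values. Balancing these two costs gives $\epsilon^{-1/3}$. Noise offers a cheaper second option.

**Pure Noise Has the Smallest Gaps.** A comparison principle for Dyson Brownian motion, used by Mangoubi and Vishnoi [MV23], shows that the eigenvalue gaps of $M+sG$ are stochastically smallest when $M=0$. With $s=\rho/\sqrt n$, this gives a gap of $sn^{-1/6}$ near the top of the spectrum.

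**Localizing the Gap.** To get the right power of $\rho$ we need more. Only $O(T)$ eigenvalues are large, and a Schur complement removes the others without disturbing the noise on the large ones. This improves the gap to $sT^{-1/6}$. The noise also forces $T\gtrsim n\rho^2$, so the gap is at least $\rho^2T^{-2/3}$. The number of products is thus at most
$$\min\big\{(\epsilon T)^{-1/2},\ T^{1/3}/\rho\big\}\le\epsilon^{-1/5}\rho^{-3/5}.$$

### 2.2 Query Lower Bounds

**Fixed Noise.** After $q$ adaptive queries, the compression of $G$ to the unqueried subspace is again Gaussian. So, in expectation, deleting the queried directions lowers the top eigenvalue of $G/\sqrt n$ by only $O(q/n)$, just as deleting fixed directions would. A good approximation must lower it by about $n^{-2/3}$. Hence $q\gtrsim n^{1/3}$.

**Small Noise.** To match the upper bound we let $M$ have three parts:

- A repeated top eigenvalue, which the noise spreads into a narrow cluster.
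- Quadratically spaced eigenvalues below it, which make the cluster expensive to isolate.
- A large kernel, which dilutes the noise.

The Gaussian conditioning argument does not capture the cost of the second part. Instead we condition on the entire spectrum of $A$ and use a polynomial method. Delete one entry from a list of eigenvalues and rotate the resulting diagonal matrix at random. The acceptance probability of any $q$-query algorithm is then a polynomial of degree at most $2q$ in the deleted entry. An LRA algorithm yields such a polynomial with $\Omega(k)$ zeros near the top of the spectrum. Since the polynomial is bounded on many well-spread eigenvalues, its degree must be large.

## 3 Additional Related Work

Meyer, Musco and Musco [MMM24] use tiny random perturbations to remove gap assumptions from single-vector Krylov methods. Their bounds match the worst-case powers of $\epsilon$. Dereziński, Mahoney, Meyer and Musco [DMMM26] study perturbations and matrix-vector complexity for linear systems. Deift and Trogdon [DT17] relate the running times of specific eigenvalue algorithms on random matrices to gaps at the spectral edge. We know of no earlier smoothed bound that improves the exponent $1/3$.

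The conditioning argument in Section 6.1 comes from [SAR18, BHSW20]. Zhang et al. [ZWZ+26] use its Wishart version to show that extreme eigenvalues survive in the complement of the output.

Another route to lower bounds simulates $q$ adaptive products by about $q^2$ block Krylov products [CdL+23, BN23]. Our instances can have as few as $\tilde O(q)$ large eigenvalues, so we cannot afford this loss.

Witnesses whose Fourier transforms vanish on low-rank matrices appear in the quantum lower bounds of Childs [Chi26] and Augustino et al. [ACF+26]. Lemma 6.4 builds such a witness from prescribed spectra. It is a matrix analogue of a B-spline identity of Micchelli [Mic80]. The use of many zeros against an exponentially small success probability follows Klauck, Špalek and de Wolf [KŠW07].

## 4 Preliminaries

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in non-increasing order. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Algorithms use exact arithmetic and Borel measurable rules. We write
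$$s=\rho/\sqrt n,\qquad \eta=\rho^{1+p/2},\qquad \mathrm{ex}(Z)=\|A(I-ZZ^*)\|_{\mathcal S_p}^p-\|A-A_k\|_{\mathcal S_p}^p .$$
Thus $\Phi=\min\{\epsilon^{-1/3},\epsilon^{-1/5}\eta^{-3/10}\}$, and the two terms agree at $\eta=\epsilon^{4/9}$. By interlacing, every term of
$$\mathrm{ex}(Z)=\sum_{i\le n-k}\big(\sigma_i(A(I-ZZ^*))^p-\sigma_{i+k}(A)^p\big)\tag{4.1}$$
is nonnegative.

**Definition 4.1 (Gaussian Ensemble).** $G_m$ is the Hermitian $m\times m$ matrix over $\mathbb F$ with independent centered Gaussian entries on and above the diagonal. The off-diagonal entries are standard, with $\mathbb E|G_{ij}|^2=1$. The diagonal entries are real, with variance $2$ over $\mathbb R$ and $1$ over $\mathbb C$. The law of $G_m$ is invariant under orthogonal, respectively unitary, conjugation.

**Fact 4.2 (The Spectral Edge).** *With probability at least $1-Ce^{-cm}$ we have $\|G_m\|\le3\sqrt m$. For each $j\le m$, with probability at least $1-Ce^{-cj}$,*
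$$\lambda_1(G_m)\le2\sqrt m+j^{2/3}m^{-1/6},\qquad c\,j^{2/3}m^{-1/6}\le2\sqrt m-\lambda_j(G_m)\le C\,j^{2/3}m^{-1/6}.$$

The bounds on $\lambda_1$ and on the norm follow from [LR10]. Over $\mathbb C$, the number of eigenvalues above $y\sqrt m$ is distributed as a sum of independent Bernoulli variables [AGZ10]. Its mean is within $O(1)$ of the semicircle prediction [GT05], which is of order $m(2-y)^{3/2}$. The bounds on $\lambda_j$ then follow from Chernoff's inequality, or from the norm bound when an upper bound is needed for $j\ge m/2$. See [Dal12] for this argument and its transfer to $\mathbb R$.

**Fact 4.3 (Minami Estimate, [APS+17]).** *For every Hermitian $M$ and every interval $I$, the probability that $M+sG_n$ has at least two eigenvalues in $I$ is at most $C(n|I|/\rho)^2$.*

**Fact 4.4 (Pinching, see [BCW22]).** *For orthogonal projections $P,P'$ of equal rank,*
$$\|A\|_{\mathcal S_p}^p\ge\|PAP'\|_{\mathcal S_p}^p+\|(I-P)A(I-P')\|_{\mathcal S_p}^p.$$

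**Fact 4.5 (Restricted Invertibility, [SS12]).** *Let $Y$ have $h$ rows and $\|Y\|\le1$. If $j=1$ or $j\le\|Y\|_F^2/4$, then some $j$ rows of $Y$ form a matrix with $\sigma_j^2\ge\|Y\|_F^2/(4h)$.*

The case $j=1$ just selects the longest row. The last two facts are stated over $\mathbb R$ in the cited papers, and their proofs apply unchanged over $\mathbb C$.

## 5 Algorithms for Smoothed Schatten-$p$ LRA

**Theorem 5.1 (Smoothed Low-Rank Approximation).** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $1\le k<n$, $\epsilon\in(0,1)$ and $0<\rho\le1/100$. Put $b=\lceil C(k+\log(n/\rho))\rceil$. There is an algorithm that makes*
$$O\Big(\min\big\{b\,\Phi(\epsilon,\rho),\ b^{2/3}n^{1/3}\rho^{-1/2}\big\}\cdot\log\frac n{\epsilon\rho}\Big)$$
*products and, for every Hermitian $M$ with $\|M\|\le1$, satisfies (1.1) for $A=M+sG_n$ with probability at least $9/10$.*

The algorithm is the block Krylov method of [MM15, BCW22]. What is new is the analysis that allows it to stop earlier.

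> **Algorithm 5.2 (Block Krylov Iteration).**
>
> **Input:** Products with $A$, a rank $k$, a tolerance $\tau\in(0,1)$, and one or two pairs $(B,\gamma)$ with $k\le B<n$ and $0<\gamma\le1/2$.
>
> 1. For each pair, draw an $n\times B$ Gaussian matrix $\Omega$ and form $A^i\Omega$ for all $i\le C\gamma^{-1/2}\log(n/\tau)$. Let $\mathcal K$ be the span of all these columns.
> 2. Let $W$ hold the top $k$ eigenvectors of the compression of $A^2$ to $\mathcal K$.
>
> **Output:** A matrix $Z$ with $k$ orthonormal columns whose span contains the columns of $AW$.

We begin with the comparison principle for gaps. It appears in [MV23], and we include a proof for completeness.

**Lemma 5.3 (Gap Comparison).** *Let $\mu,\nu\in\mathbb R^m$ be non-increasing, with $\mu_l-\mu_{l+1}\ge\nu_l-\nu_{l+1}$ for all $l$. For $i<j$ and $s>0$, the difference $\lambda_i-\lambda_j$ is stochastically at least as large for $\mathrm{diag}(\mu)+sG_m$ as for $\mathrm{diag}(\nu)+sG_m$.*

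*Proof.* By continuity, assume that both vectors are strictly decreasing. The eigenvalues have the law of the solution at time $s^2$ of
$$dx_l=\sqrt{2/\beta}\,dB_l+\sum_{r\ne l}\frac{du}{x_l-x_r},$$
where $\beta=1$ over $\mathbb R$ and $\beta=2$ over $\mathbb C$. This equation has a unique strong solution, and its particles never collide [AGZ10, Section 4.3].

Drive the solutions started at $\mu$ and $\nu$ by the same Brownian motions, and let $g,g'$ be their vectors of consecutive gaps. The drift of $g_l$ is
$$f_l(g)=\frac2{g_l}-\sum_{r\ne l,l+1}\frac{g_l}{(x_l-x_r)(x_{l+1}-x_r)}.$$
This function is smooth on the positive orthant and non-decreasing in every gap other than $g_l$.

The Brownian terms cancel in $z=g-g'$. Hence $\dot z=f(g)-f(g')=D(u)z$, where $D(u)$ is the average of the Jacobian of $f$ over the segment from $g'$ to $g$. The matrix $D(u)$ is continuous in $u$ and has nonnegative off-diagonal entries. A linear system of this kind preserves the nonnegative orthant, so $g\ge g'$ at all times. ∎

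**Corollary 5.4 (Two-Sided Gap Bounds).** *There is an absolute constant $C_*$ such that the following hold for $\mathrm{diag}(\mu)+sG_m$, for every non-increasing $\mu$.*

1. *If $C_*i\le j\le m$, then $\lambda_i-\lambda_j\ge c\,s\,j^{2/3}m^{-1/6}$ with probability at least $1-Ce^{-cj}$.*
2. *Let $I$ be an interval of indices containing $i$ and $j$. Then $\lambda_i-\lambda_j$ is stochastically at most the corresponding difference for the principal submatrix on $I$.*

*Proof.* For (1), compare with $\nu=0$. Apply Fact 4.2 at the indices $j$ and $\lfloor j/C_*\rfloor\ge i$, with $C_*$ large.

For (2), add $L$ to the entries of $\mu$ before $I$ and subtract $L$ from those after $I$. This only enlarges gaps. As $L\to\infty$, the eigenvalues with indices in $I$ converge to those of the principal submatrix. ∎

By invariance, part (1) holds with any Hermitian matrix in place of $\mathrm{diag}(\mu)$. The next lemma replaces the dimension in this bound by the number of large eigenvalues.

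**Lemma 5.5 (Localized Gap Bounds).** *Let $\|M\|\le1$ and $A=M+sG_n$. Let $S$ be spanned by $t$ orthonormal eigenvectors of $M$, and let $M_S$ be the restriction of $M$ to $S$. Suppose the other eigenvalues of $M$ are at most $a\in[0,1]$.*

1. *Fix $i,j$ with $C_*i\le j\le t$. With probability at least $1-C(n/\rho)^2e^{-cj}$, if $\lambda_j(A)\ge a+7\rho$ then*
$$\lambda_i(A)-\lambda_j(A)\ge c\,s\,j^{2/3}t^{-1/6}.$$
2. *With probability at least $1-C(n/\rho)^2e^{-ct}$, every $j\le t$ with $\lambda_j(A)\ge a+7\rho$ satisfies*
$$\lambda_1(A)-\lambda_j(A)\ge\tfrac12\big(\lambda_1(M_S)-\lambda_j(M_S)\big)-Cs\sqrt t.$$

*Proof.* Write matrices in blocks according to $S$ and $F=S^\perp$. Define
$$\Sigma(x)=s^2G_{SF}(x-A_{FF})^{-1}G_{FS},\qquad H(x)=M_S+\Sigma(x)+sG_{SS}.$$
For fixed $x$, the matrix $G_{SS}$ is a copy of $G_t$ that is independent of $\Sigma(x)$.

Suppose $\|sG\|\le3\rho$. For $x\ge a+6\rho$ we have $x-A_{FF}\succeq3\rho I$, so $H$ is $1$-Lipschitz there in operator norm. Moreover, $A-x$ is congruent to $(H(x)-x)\oplus(A_{FF}-x)$, and the second block is negative definite. By Sylvester's law of inertia, $\lambda_j(A)=x$ implies $\lambda_j(H(x))=x$. Whenever both $x$ and $\lambda_j(A)$ are at least $a+6\rho$, Weyl's inequality therefore gives
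$$|\lambda_j(H(x))-x|\le2\,|\lambda_j(A)-x|.$$

Take a grid of spacing $s/n$ in $[a+6\rho,2]$. It has at most $C(n/\rho)^2$ points. If $\lambda_j(A)\ge a+7\rho$, the grid point $x$ nearest to $\lambda_j(A)$ satisfies, for $i\le j$,
$$\lambda_i(H(x))-\lambda_j(H(x))\le2\big(\lambda_i(A)-\lambda_j(A)\big)+4s/n.\tag{5.1}$$

For (1), apply Corollary 5.4(1) to $H(x)$ conditionally on $\Sigma(x)$, and take a union bound over the grid. The term $4s/n$ is negligible unless $j$ is bounded, in which case the claim is vacuous.

For (2), fix a grid point and condition on $A_{FF}\preceq(a+3\rho)I$. The conditional mean of $\Sigma(x)$ is a multiple of the identity. By Bernstein's inequality and a net on the unit sphere of $S$, with probability $1-2e^{-t}$ the deviation from this mean has norm at most
$$Cs^2\sqrt{nt}\,\|(x-A_{FF})^{-1}\|\le Cs\sqrt t.$$
Also $\|sG_{SS}\|\le3s\sqrt t$ with probability $1-Ce^{-ct}$. So $H(x)$ is within $Cs\sqrt t$ of $M_S$ plus a multiple of the identity. A union bound and (5.1) finish the proof. ∎

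We also need the usual Chebyshev analysis [MM15], combined with the pinching argument of [BCW22].

**Lemma 5.6 (Cost of Block Krylov Iteration).** *For each pair $(B,\gamma)$ used in Algorithm 5.2, with probability at least $0.99$,*
$$\mathrm{ex}(Z)\le pk\tau\sigma_1^p+Ck\gamma\sigma_{k+1}^p.$$
*The second term can be omitted if $\sigma_{B+1}^2\le(1-\gamma)\sigma_k^2$.*

*Proof.* Work in an eigenbasis of $A$ ordered by singular value. With probability $0.99$, the top $B\times B$ block $\Omega_1$ of $\Omega$ satisfies $\Omega\Omega_1^{-1}=\binom IE$ with $\|E\|\le Cn$.

Fix $j\le k$ with $\sigma_j>0$. There is a scaled Chebyshev polynomial $\varphi$ of degree $O(\gamma^{-1/2}\log(n/\tau))$ that is bounded by $1$ on $[0,(1-\gamma)\sigma_j^2]$ and exceeds $Cn/\sqrt\tau$ on $[\sigma_j^2,\infty)$. Apply $\varphi(A^2)$ to the first $j$ columns of $\binom IE$. This gives a $j$-dimensional subspace of $\mathcal K$. Each of its unit vectors vanishes on coordinates $j+1,\dots,B$ and has squared mass at most $\tau$ on coordinates with $\sigma_i^2\le(1-\gamma)\sigma_j^2$.

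By Courant–Fischer,
$$\sigma_j(AW)^2\ge(1-\tau)(1-\gamma)\sigma_j^2.$$
The factor $1-\gamma$ can be dropped if $\sigma_{B+1}^2\le(1-\gamma)\sigma_j^2$. When this condition fails, $\sigma_j^2\le2\sigma_{k+1}^2$.

Since $W^*A(I-ZZ^*)=0$, Fact 4.4 with $P=WW^*$ and $P'=ZZ^*$ gives
$$\mathrm{ex}(Z)\le\sum_{j\le k}\big(\sigma_j^p-\sigma_j(AW)^p\big).$$
The lemma follows from the inequality $1-(1-u)^{p/2}\le pu$ on $[0,1]$. ∎

*Proof of Theorem 5.1.* If $n\le Cb$, or if a block size below is at least $n$, we read the whole matrix with $n$ products. Otherwise we use $\|sG\|\le3\rho$ and a bounded number of events from Corollary 5.4 and Lemma 5.5, for $A$ and for $-A$. By the choice of $b$, they all hold with probability at least $0.95$.

Put $\sigma=\sigma_{k+1}(A)$ and $T=\|A-A_k\|_{\mathcal S_p}^p/\sigma^p$. It suffices to show that $\mathrm{ex}(Z)\le\epsilon T\sigma^p$.

**The Tail.** Corollary 5.4(1) with $j=\lfloor n/2\rfloor$ and $i=\lfloor j/C_*\rfloor$ gives $\lambda_i-\lambda_j\ge c\rho$. So at least $i\ge2k$ eigenvalues have magnitude at least $c\rho/2$, and
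$$T\sigma^p\ge c\,n\rho^p.\tag{5.2}$$
We take $\tau=c\epsilon\rho^p$. The first term in Lemma 5.6 is then at most $\epsilon T\sigma^p/2$. It remains to find a pair $(B,\gamma)$ for which either $Ck\gamma\le\epsilon T/2$ or $\sigma_{B+1}^2\le(1-\gamma)\sigma_k^2$.

**Small Noise.** If $\eta<\epsilon^{4/9}$, we use the two pairs of [BCW22], namely $(k,c\epsilon^{2/3})$ and $(\lceil Ck\epsilon^{-1/3}\rceil,1/2)$. The first works if $T\ge k\epsilon^{-1/3}$. Otherwise the second has $\sigma_{B+1}^p\le T\sigma^p/(B+1-k)\le(\sigma/2)^p$.

**Large Noise.** If $\eta\ge\epsilon^{4/9}$, we use
$$B=2b,\qquad\gamma=c_0\,\epsilon^{2/5}\eta^{3/5},$$
with $c_0$ a small constant. Let $T_0=k(\eta/\epsilon)^{3/5}\ge k$. If $T\ge T_0$, then $k\gamma=c_0\epsilon T_0\le c_0\epsilon T$ and we are done.

Let $T<T_0$, and suppose for contradiction that $\sigma_{B+1}^2>(1-\gamma)\sigma_k^2$. At least $b$ of the $B$ eigenvalues of largest magnitude share a sign, which we may take to be positive. Then
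$$\lambda_b\ge\sigma_{B+1}\ge0.99\,\sigma,\qquad \lambda_k-\lambda_b\le\sigma_k-\sigma_{B+1}\le2\gamma.\tag{5.3}$$
We claim that $\lambda_k-\lambda_b\ge c\,s\,b^{2/3}t^{-1/6}$ for some $t\le CT_0$. Let $\sigma_0=\sigma_{k+1}(M)$.

- If $\sigma_0\le100\rho$, then $\sigma\le103\rho$, and (5.2) gives $n\le CT$. Use Corollary 5.4(1) with $t=n$.
- If $\sigma_0>100\rho$, let $S$ be spanned by the eigenvectors of $M$ whose eigenvalues exceed $a=\sigma_0/2$ in magnitude, and let $t=\dim S$. By Weyl's inequality, $\sigma=(1\pm0.03)\sigma_0$ and $\sigma_t(A)\ge0.47\sigma_0$. Hence $t\le k+CT\le CT_0$. By (5.3), $\lambda_b\ge a+7\rho$, which also forces $b\le t$. Use Lemma 5.5(1).

By (5.2) and $\sigma\le2$, we have $n\le CT_0\rho^{-p}$, so $s\ge c\eta/\sqrt{T_0}$. The claim now gives
$$\lambda_k-\lambda_b\ge c\,\eta\,(k/T_0)^{2/3}=c\,\epsilon^{2/5}\eta^{3/5},$$
with $c$ independent of $c_0$. This contradicts (5.3) when $c_0$ is small.

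**The Bound in Terms of $n$.** Take $B=2b$ and $\gamma=c_0\rho(b/n)^{2/3}$. Corollary 5.4(1) gives $\lambda_k-\lambda_b\ge c\rho(b/n)^{2/3}$, which rules out (5.3) for every value of $T$.

Each pair costs $O(B\gamma^{-1/2}\log(n/\tau))$ products, which gives the stated bounds. ∎

## 6 Query Lower Bounds

We first note that the adversary can supply additional noise.

**Lemma 6.1 (Raising the Noise Level).** *Let $\rho\le\rho'\le1/100$ and $n\ge C$. An algorithm that is correct at noise level $\rho$ succeeds with probability at least $0.65$ on $M+\rho'G_n/\sqrt n$, for every Hermitian $M$ with $\|M\|\le0.9$.*

*Proof.* The input has the law of $M'+\rho G_n/\sqrt n$, where $M'=M+\sqrt{(\rho'^2-\rho^2)/n}\,G_n'$ for an independent copy $G_n'$. With probability at least $0.99$, $\|M'\|\le1$. ∎

### 6.1 Lower Bound for Fixed Noise

**Theorem 6.2 (Lower Bound in $k$ and $\epsilon$).** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $0<\rho\le1/100$. If $n\ge Ck$ and $\epsilon\le c(k/n)^{5/3}$, then*
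$$Q_{\mathbb F}(n,k,\epsilon,\rho)\ge c\,k^{2/3}n^{1/3}.$$
*In particular, for small $\epsilon$ and a suitable $n=\Theta(k\epsilon^{-3/5})$, the bound is $\Omega(k/\epsilon^{1/5})$.*

*Proof.* By Lemma 6.1 we may take $A=I/2+sG$ with $s=1/(100\sqrt n)$. Suppose an algorithm makes $q$ products, where $r=q+k\le c_0k^{2/3}n^{1/3}$.

Append the columns of $Z$ to the queries. Orthonormalize the queries and pad them so that they span a space $V$ of dimension exactly $r$. Let $G_\perp$ be the compression of $G$ to $V^\perp$.

The spectrum of $G_\perp$ has the law of the spectrum of $G_{n-r}$. Indeed, by invariance the first query reveals the first row and column of a Gaussian ensemble. The remaining block is an independent copy of $G_{n-1}$, and we continue by induction.

Let $b=Ck$, with $C$ a large integer, and define
$$\Delta=\sum_{i\le b}\big(\lambda_i(G)-\lambda_i(G_\perp)\big).$$
By interlacing, $\Delta\ge0$. Its expectation depends only on the two marginal laws. *We may therefore compute $\mathbb E\Delta$ with $V$ fixed.*

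Let $P$ be the projection onto this fixed $V$, let $u_i$ be the eigenvectors of $G$, and put $G^+=G+\|G\|I\succeq0$. Since $G^+\succeq\lambda_i(G^+)u_iu_i^*$,
$$u_i^*(I-P)G^+(I-P)u_i\ge\lambda_i(G^+)\big(1-2\|Pu_i\|^2\big).$$
Ky Fan's principle now gives $\Delta\le4\|G\|\sum_{i\le b}\|Pu_i\|^2$. The eigenvectors are uniformly distributed and independent of the eigenvalues, so
$$\mathbb E\Delta\le Cbr/\sqrt n\le Cc_0\,k^{5/3}n^{-1/6}.$$

Return to the adaptive $V$. Corollary 5.4(1) shows that, with probability $0.99$,
$$\sum_{i\le b}\big(\lambda_i(G)-\lambda_{i+k}(G)\big)\ge k\big(\lambda_k(G)-\lambda_b(G)\big)\ge c\,k^{5/3}n^{-1/6}.$$
For small $c_0$, Markov's inequality makes $\Delta$ at most half of the right side with probability $0.99$. With probability $0.99$, the spectrum of $A$ also lies in $[0.47,0.53]$.

Since $V^\perp$ is orthogonal to $Z$, we have $\sigma_i(A(I-ZZ^*))\ge\frac12+s\lambda_i(G_\perp)$. Keeping the first $b$ terms of (4.1), we obtain
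$$\mathrm{ex}(Z)\ge c\,s\sum_{i\le b}\big(\lambda_i(G_\perp)-\lambda_{i+k}(G)\big)\ge c\,k^{5/3}n^{-2/3}.$$
Success requires $\mathrm{ex}(Z)\le C\epsilon n$. By the assumption on $\epsilon$, the algorithm fails with probability at least $0.97$, a contradiction.

Thus $q+k>c_0k^{2/3}n^{1/3}$. The term $k$ is absorbed because $n\ge Ck$. ∎

### 6.2 Lower Bound for Every Noise Level

In this subsection $\mathbb F=\mathbb C$.

**Theorem 6.3 (Lower Bound in $k$, $\epsilon$ and $\rho$).** *For every $k\ge1$, $0<\epsilon\le c$ and $0<\rho\le1/100$, there is $n\le(k/\epsilon)^C$ such that*
$$Q_{\mathbb C}(n,k,\epsilon,\rho)\ge\frac{c\,k\,\Phi(\epsilon,\rho)}{\log^2(k/\epsilon)}.$$

The proof uses three lemmas. The first turns algorithms into polynomials.

**Lemma 6.4 (Deleting One Eigenvalue).** *Let $x_0,\dots,x_m$ be real numbers. Let $X_i=UD_iU^*$, where $D_i$ is the $m\times m$ diagonal matrix containing all of them except $x_i$, and $U$ is a Haar unitary. For every randomized algorithm that makes $q$ adaptive products, there is a real polynomial $P$ of degree at most $2q$ such that*
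$$\Pr[\text{the algorithm accepts }X_i]=P(x_i)\qquad\text{for all }i.$$

*Proof.* Take real numbers $\alpha_i$ such that $\sum_i\alpha_iP(x_i)=0$ for every polynomial $P$ of degree at most $2q$. By linear duality, it suffices to show that $\sum_i\alpha_i\Pr[\text{accept }X_i]=0$. We may fix the algorithm's coins.

**Fourier Transforms.** Let $\Theta$ be Hermitian of rank at most $2q$. Expand $(\operatorname{Tr}Y)^j=\sum_{\kappa\vdash j}f^\kappa s_\kappa(Y)$ in the characters of $GL_m$, where $f^\kappa$ counts standard tableaux and $s_\kappa$ is the Schur polynomial. Schur's lemma gives
$$\mathbb E\,(\operatorname{Tr}\Theta X_i)^j=\sum_{\kappa\vdash j}f^\kappa\,\frac{s_\kappa(\Theta)\,s_\kappa(D_i)}{s_\kappa(I_m)},$$
where the sum is over partitions with at most $m$ rows. The factor $s_\kappa(\Theta)$ vanishes if $\kappa$ has more than $2q$ rows.

Let $h_l$ be the complete homogeneous symmetric polynomials of the full list $x_0,\dots,x_m$. Deleting $x_i$ multiplies their generating function by $1-x_iz$. The Jacobi–Trudi identity [Mac95] therefore reads
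$$s_\kappa(D_i)=\det\big[h_{\kappa_u-u+v}-x_i\,h_{\kappa_u-u+v-1}\big]_{u,v}.$$
The order of this determinant is the number of rows of $\kappa$.

So every moment of $\operatorname{Tr}\Theta X_i$ is a polynomial of degree at most $2q$ in $x_i$. These random variables are bounded, so their characteristic functions are given by their moment series. Split $\sum_i\alpha_i\,\mathrm{Law}(X_i)$ as $\mu^+-\mu^-$ according to the signs of the $\alpha_i$. We have shown that the Fourier transforms of $\mu^+$ and $\mu^-$ agree at every $\Theta$ of rank at most $2q$.

**Adaptivity.** We show by induction on $q$ that any two finite measures with this property give equal mass to the acceptance set of any deterministic $q$-query algorithm. For $q=0$, take $\Theta=0$.

For $q\ge1$, let $y=Xv$ be the first response. Every real linear functional of $y$ has the form $\operatorname{Tr}\Theta'X$ with $\Theta'$ Hermitian of rank at most two. So $y$ has the same law $\nu$ under both measures. Let $\mu_y^\pm$ be the conditional laws of $X$.

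Fix $\Theta$ of rank at most $2q-2$. The two complex measures $\widehat{\mu_y^\pm}(\Theta)\,d\nu(y)$ have the same Fourier transform in $y$, because $\Theta+\Theta'$ has rank at most $2q$. Hence $\widehat{\mu_y^+}(\Theta)=\widehat{\mu_y^-}(\Theta)$ for almost every $y$.

Apply this to a countable dense set of such $\Theta$. By continuity, for almost every $y$ the equality holds at every $\Theta$ of rank at most $2q-2$. Apply the induction hypothesis to $\mu_y^\pm$ and integrate over $y$. ∎

The second lemma limits the growth of a polynomial that is bounded on quadratically spaced groups of points.

**Lemma 6.5 (Growth Beyond the Edge).** *Let $N\ge2$ and $\kappa,\zeta\in(0,1]$. Suppose that each cell*
$$[x-\kappa a^2,\ x-\kappa(a-1)^2),\qquad a=1,\dots,N,$$
*contains $b$ marked points, and that all marked points are at least $\zeta$ apart. If $\deg\varphi<Nb$ and $|\varphi|\le1$ at the marked points, then for $w\ge1$,*
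$$|\varphi(x+\kappa w^2)|\le Nb\,\big(e^{\pi w}(2N)^6\zeta^{-3}\big)^b.$$

*Proof.* Change variables so that the cells are $((a-1)^2,a^2]$ and the evaluation point is $-w^2$. The separation remains at least $\zeta$. Divide the marked points into $b$ layers, each with one point in every cell.

Consider the Lagrange basis polynomial of a marked point in cell $u$. We bound the contribution of one layer to its value at $-w^2$.

The contribution to the numerator is at most $\prod_{a\le N}(w^2+a^2)\le(N!)^2e^{\pi w}$. This remains true if one factor is omitted, since each factor is at least one.

In the denominator, the cells $u-1,u,u+1$ together contribute at least $\zeta^3$. The other cells contribute at least
$$\prod_{a=1}^{u-2}\big((u-1)^2-a^2\big)\prod_{a=u+1}^{N-1}(a^2-u^2).$$
For $2\le u\le N-1$, this equals
$$\frac{(2u-3)!}{u-1}\cdot\frac{(N-1-u)!\,(N-1+u)!}{(2u)!}\ \ge\ \frac{(N!)^2}{(2N)^6}.$$
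For $u=1$ or $u=N$, the first or second factor respectively is replaced by $1$, and the same lower bound holds.

Multiply over the $b$ layers and sum over the $Nb$ basis polynomials. ∎

**The Hard Instance.** Put $\ell=\log(k/\epsilon)$, $b=\lceil C_0k\ell\rceil$ and $\epsilon_1=C_1\epsilon\ell^2$. Here $C_0$ is a large constant. The constant $C_1\ge1$ is chosen later, and the constants in Lemma 6.6 do not depend on it. Assume for now that
$$\epsilon_1\text{ is below a sufficiently small constant}\qquad\text{and}\qquad\eta\ge\epsilon_1^{4/9}.\tag{6.1}$$
Define
$$R=\big\lceil(\eta/\epsilon_1)^{3/5}\big\rceil,\quad\delta=\eta R^{-2/3},\quad N_0=\lfloor\delta^{-1/2}\rfloor,\quad t=b(R+N_0),\quad n=\lceil t\rho^{-p}\rceil.$$

By (6.1), $R\ge\epsilon_1^{-1/3}$, so $R$ is large and $\delta$ is small. Also $R\ge\eta^{-3/4}$, so $N_0\le R$. Consequently
$$bR\le t\le2bR,\qquad\eta/2\le s\sqrt t\le\eta,\qquad s\,b^{2/3}t^{-1/6}=\Theta(\delta),\qquad n/\rho\le(k/\epsilon)^C.$$

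Let $M$ have Haar random eigenvectors and the following eigenvalues $\mu_1\ge\dots\ge\mu_n$:

- the value $0.9$, with multiplicity $bR$;
- the values $0.9-0.4(a/N_0)^2$ for $a=1,\dots,N_0$, each with multiplicity $b$;
- the value $0$, with multiplicity $n-t$.

**Lemma 6.6 (Spectrum of the Hard Instance).** *Assume (6.1). There are $\kappa=\Theta(\delta)$ and $N=\Theta(\delta^{-1/2})$ such that, with probability at least $0.95$, the eigenvalues of $A=M+sG_n$ satisfy the following.*

1. *The top $t$ lie in $[0.47,0.93]$, and the others have magnitude at most $3\rho$.*
2. *Any two are at least $\zeta=c\rho^2/n^2$ apart.*
3. *$\lambda_1-\lambda_k\le C\delta$, and at most $Cb$ eigenvalues are at least $\lambda_k-\delta$.*
4. *With $x=\lambda_k-2\delta$, each of the $N$ cells of Lemma 6.5 contains at least $b$ of the top $t$ eigenvalues.*

*Proof.* Item 1 follows from $\|sG\|\le3\rho$. Item 2 follows from Fact 4.3 and a union bound over $O(1/\zeta)$ intervals of length $2\zeta$.

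Below we use $O(n)$ further events, each of which fails with probability at most $C(n/\rho)^2e^{-cb}$. For large $C_0$ they all hold with probability $0.99$. We claim that
$$\lambda_i-\lambda_{i+b}\le C\Big(\delta+\sqrt{\delta(\lambda_1-\lambda_i)}\Big)\qquad\text{for all }i\le t-b.\tag{6.2}$$

First let $i\le bR/2$. Apply Corollary 5.4(2) with $I=[i,bR]$. The submatrix is a multiple of the identity plus $sG_m$, with $m\ge bR/2$. Fact 4.2 gives $\lambda_i-\lambda_{i+b}\le C\delta$.

Now let $i>bR/2$, and put $d_i=0.9-\mu_i$. Apply Corollary 5.4(2) with $I=[i,i+b]$. This interval meets at most two adjacent levels of the spectrum of $M$. Since $s\sqrt b\le\eta R^{-1/2}\le\sqrt{\delta\eta}$ and $\delta\le\eta$,
$$\lambda_i-\lambda_{i+b}\le\mu_i-\mu_{i+b}+Cs\sqrt b\le C\sqrt{\delta(d_i+\eta)}.$$
Apply Lemma 5.5 with $S$ the range of $M$ and $a=0$. Part (1), at the indices $1$ and $\lfloor bR/2\rfloor$, gives $\lambda_1-\lambda_i\ge c\eta$. Part (2) gives $\lambda_1-\lambda_i\ge d_i/2-C\eta$. Together they imply $d_i+\eta\le C(\lambda_1-\lambda_i)$, which proves (6.2).

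The first half of item 3 is (6.2) at $i=1$. The second half is Lemma 5.5(1) at the indices $k$ and $Cb$, with $C$ large.

For item 4, take $\kappa=C_2\delta$ with $C_2$ large, and $N=\lfloor(4\kappa)^{-1/2}\rfloor$. All cells lie above $x-1/4\ge0.6$, whereas $\lambda_{t-b}<0.6$. Fix cell $a$, and let $i$ be the last index such that $\lambda_i$ is at least its upper endpoint. Then $i\le t-b$ and $\lambda_1-\lambda_i\le2\kappa a^2$. By (6.2),
$$\lambda_i-\lambda_{i+b}\le C\big(\delta+a\sqrt{2\delta\kappa}\big)\le\kappa a.$$
The cell has length $\kappa(2a-1)\ge\kappa a$, so it contains $\lambda_{i+1},\dots,\lambda_{i+b}$. ∎

*Proof of Theorem 6.3.* If $\epsilon_1$ is not small, then $\Phi(\epsilon,\rho)/\ell^2=O(1)$ and Theorem 6.2 already gives the result. If $\epsilon_1$ is small but $\eta<\epsilon_1^{4/9}$, use Lemma 6.1 to raise the noise level until $\eta=\epsilon_1^{4/9}$. This does not change $\Phi(\epsilon_1,\rho)$.

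We may thus assume (6.1), and that an algorithm with $q$ products succeeds on the hard instance with probability $0.65$. Given its spectrum, $A$ has Haar eigenvectors. So we can fix a spectrum $\lambda_1>\dots>\lambda_n$ that satisfies Lemma 6.6 and on which the algorithm succeeds with probability at least $1/2$.

Put $x=\lambda_k-2\delta$ and mark $b$ eigenvalues in each cell. Let
$$\mathcal H=\{j:\lambda_j\ge\lambda_k-\delta\},\qquad h=|\mathcal H|\in[k,Cb].$$
We write vectors in the eigenbasis of $A$.

**From Approximation to Localization.** Let $\mathcal V$ be the span of the top $t$ eigenvectors. Project the columns of $Z$ onto $\mathcal V$. If necessary, add uniformly random vectors of $\mathcal V$, so that the resulting span $\mathcal Z$ has dimension $k$. Let $\Pi$ be the projection onto $\mathcal Z$.

Let $\nu_i$ be the eigenvalues of $A$ compressed to $\mathcal V\cap\mathcal Z^\perp$. This space is orthogonal to $Z$, so for $i\le t-k$,
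$$\sigma_i(A(I-ZZ^*))\ge\nu_i\ge\lambda_{i+k}\ge0.47.$$
By (4.1), $\mathrm{ex}(Z)$ is at least a constant times
$$\sum_{i\le t-k}(\nu_i-\lambda_{i+k})=\sum_{j\le k}\lambda_j-\operatorname{Tr}\Pi A=\sum_{j\le k}(\lambda_j-\lambda_k)(1-\Pi_{jj})+\sum_{k<i\le t}(\lambda_k-\lambda_i)\Pi_{ii}.$$

Let $E$ be the diagonal matrix on $\mathcal V$ with entries $\lambda_k-\lambda_i$ for $i\notin\mathcal H$, and zero on $\mathcal H$. We have $\|A-A_k\|_{\mathcal S_p}^p\le t+n(3\rho)^p\le Ct$. So success implies
$$\operatorname{Tr}\Pi E\le C\epsilon t\le\frac{Cb\delta}{C_1\ell^2}\le\frac{\delta k^2}{64h}.$$
The second inequality uses $R^{5/3}\le4\eta/\epsilon_1$. The third holds for large $C_1$, because $bh\le Ck^2\ell^2$.

It follows that $\mathcal Z$ has a subspace $\mathcal Y$ of dimension at least $k/2$ on which
$$y^*Ey\le\frac{\delta k}{32h}\,\|y\|^2.\tag{6.3}$$

**Selecting Eigenvalues.** The nonzero entries of $E$ exceed $\delta$. By (6.3), every $y\in\mathcal Y$ has at least half of its squared mass on $\mathcal H$. The rows indexed by $\mathcal H$ of an orthonormal basis of $\mathcal Y$ therefore have squared Frobenius norm at least $k/4$.

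Let $r=\max\{1,\lfloor k/16\rfloor\}\ge k/32$. Fact 4.5 gives a set $J\subseteq\mathcal H$ of size $r$ and an $r$-dimensional subspace of $\mathcal Y$ on which $\|y_J\|^2\ge k\|y\|^2/(16h)$. Since $\lambda_j-x\ge\delta$ on $\mathcal H$, every nonzero $y$ in this subspace satisfies
$$\sum_{j\in J}(\lambda_j-x)|y_j|^2>y^*Ey\ge\sum_{i\text{ marked}}(x-\lambda_i)|y_i|^2.\tag{6.4}$$

There are at most $(eh/r)^r\le(C\ell)^r$ choices of $J$. So we can fix one $J$ such that, with probability at least $(C\ell)^{-r}$, the space $\mathcal Z$ contains an $r$-dimensional subspace on which (6.4) holds.

**A One-Sided Test.** Form the list consisting of $x$, the $\lambda_j$ with $j\in J$, and the marked eigenvalues. Let $X$ be obtained from this list by deleting one entry, as in Lemma 6.4. Let $D$ be the diagonal matrix of the $\lambda_i$ that are neither marked nor indexed by $J$. Consider the following test on $X$.

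1. Draw a Haar unitary $U$ and run the algorithm on $U(X\oplus D)U^*$. Multiply its output by $U^*$.
2. Form $\mathcal Z$ as above. Here $\mathcal V$ is the coordinate subspace made of the $X$ block and the entries of $D$ that are at least $0.47$.
3. Project $\mathcal Z$ onto the $X$ block, and multiply $X$ by a basis of the projection. Accept if $X-xI$ is positive definite on some $r$-dimensional subspace of the projection.

The test makes at most $q+k$ products with $X$.

If the deleted entry is $x$, the algorithm sees a Haar rotation of our fixed spectrum. By (6.4), the test accepts with probability at least $(C\ell)^{-r}$. If the deleted entry is $\lambda_j$ with $j\in J$, then $X$ has only $r-1$ eigenvalues above $x$, and the test never accepts.

Lemma 6.4 therefore gives a polynomial $P$ of degree at most $2(q+k)$ with
$$P(x)\ge(C\ell)^{-r},\qquad P(\lambda_j)=0\ \ (j\in J),\qquad|P|\le1\text{ at the marked points}.$$

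**The Degree of $P$.** Reflect every root of $P$ with real part greater than $x$ across the line $\operatorname{Re}z=x$, keeping the leading coefficient. Call the result $\varphi$. Then $|\varphi(x)|=P(x)$, and $|\varphi|\le|P|$ on $(-\infty,x]$. In particular, $|\varphi|\le1$ at the marked points.

Every linear factor of $\varphi$ increases in modulus on $[x,\infty)$. Since $\lambda_j-x\le C\delta$, the $r$ reflected roots coming from $J$ give
$$|\varphi(x+\kappa w^2)|\ge(C\ell)^{-r}\prod_{j\in J}\Big(1+\frac{\kappa w^2}{\lambda_j-x}\Big)\ge\Big(\frac{w^2}{C\ell}\Big)^r\ge e^k$$
for a suitable $w=\Theta(\sqrt\ell)$.

Let $L$ be a positive integer with $L\deg\varphi<Nb$. Lemma 6.5 applied to $\varphi^L$ gives $e^{kL}\le e^{C_3b\ell}$ for a constant $C_3$. This fails for $L=\lceil2C_3b\ell/k\rceil$. For that value of $L$ we must therefore have $L\deg\varphi\ge Nb$, and so
$$2(q+k)\ge\frac{Nb}L\ge\frac{c\,k}{\ell\sqrt\delta}\ge\frac{c\,k}{\ell}\,\epsilon_1^{-1/5}\eta^{-3/10}=\frac{c\,k\,\Phi(\epsilon_1,\rho)}{\ell}.$$

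For the original noise level, $\Phi(\epsilon_1,\rho)\ge c\,\Phi(\epsilon,\rho)/\ell^{2/3}$. If $\Phi(\epsilon,\rho)/\ell^2$ exceeds a large constant, the additive $k$ is absorbed and the theorem follows. Otherwise the theorem follows from Theorem 6.2. ∎
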